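\documentclass[11pt]{article}
\usepackage[margin=2.54cm,a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\large\bfseries A Short Proof of the Second-Order Asymptotics of the
Partially Smoothed Conditional Min-Entropy of Pure States
\& Application to Quantum Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2019, Abdelhadi and Renes found the second-order i.i.d.\ expansion of the
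partially smoothed conditional min-entropy for finite-dimensional pure states,
with smoothing in purified distance by a fixed $\eps\in(0,1)$
[arXiv:1905.08268 [quant-ph]].
Their proof first solves a semidefinite program exactly and then analyzes its
optimizer.
Here we prove the same theorem, with the same $O(\log n)$ remainder, by cutting
the Schmidt decomposition in two.
One bound is then the Cauchy--Schwarz inequality, the other is the triangle
inequality, and the only further input is the Berry--Esseen theorem.
The same two inequalities recover their exact one-shot formula for pure states
and, without any use of state merging, their second-order expansion for quantum
data compression.
\end{abstract}

\section{Introduction}

Many quantum information processing tasks involve a reference system on which
the protocol cannot act.
Anshu \emph{et al.}~\cite{ABJT} built this restriction into the smoothing of the
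conditional min-entropy, allowing $\rho_{AR}$ to be replaced only by nearby
$\sigma_{AR}$ with $\sigma_R\leq\rho_R$.
The resulting \emph{partially smoothed} entropy $H_{\min}^{\eps,P}(A|\dot R)$
gives sharper bounds on state merging and privacy amplification.
For finite-dimensional pure $\rho_{AR}$ and fixed $\eps\in(0,1)$, Abdelhadi and
Renes~\cite[Theorem 11]{AR} proved that
\begin{align}
\label{eq:intro}
-H_{\min}^{\eps,P}(A|\dot R)_{\rho^{\otimes n}}
=nH(A)_\rho+\sqrt{nV(A)_\rho}\,\Phi^{-1}\big(\sqrt{1-\eps^2}\big)+O(\log n)\,,
\end{align}
in the notation of \S\ref{sec:setup}.
The square root inside the quantile is the striking feature, since without the
marginal constraint one gets $\Phi^{-1}(1-\eps^2)$ instead~\cite{TH}.

Their proof, the only one we know of, has several stages.
The semidefinite program (SDP) defining the entropy is first reduced to an SDP on
one system.
This is identified with a quadratic program, by solving the Karush--Kuhn--Tucker
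conditions of the latter and building from the solution a dual feasible point for
the former, which is checked with the Weyl inequalities.
The quadratic program is then compared with a hypothesis test, using a tail
estimate of Polyanskiy \emph{et al.}~\cite[Lemma 47]{PPV}.
Finally, the second-order expansion of hypothesis testing is applied.

Later work treats two neighboring problems.
Berta and Yao~\cite{BY} found the strong converse exponent of the entropy for
pure states, and Berta \emph{et al.}~\cite{BCRT} found it for all states.
The converse in \cite[Lemma 4.1]{BCRT} works directly from the constraints of the
SDP, as we will.
It uses the H\"older and Araki--Lieb--Thirring inequalities to reach a bound in
terms of R\'enyi entropies, which is suited to exponents rather than to the
Gaussian quantile.
Meanwhile, Farber and Gour~\cite{FG} determined the exact one-shot fidelity of
quantum compression, with and without classical communication, and gave direct
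converse proofs.
Their theorems concern compression protocols; for the evaluation of the entropy
itself they refer to \cite{AR}.

\paragraph{Outline \& Contributions}
The results below are known, and our contribution is the route to them.
\begin{itemize}
\item In Section~\ref{sec:oneshot} we bound the entropy of a pure state from both
sides using the total weight of its large Schmidt coefficients.
The key point is that the fidelity with a pure state is the length of a vector,
so that the triangle inequality can be applied to the Schmidt decomposition term
by term.
This treats every feasible $\sigma_{AR}$ as it stands, with no reduction,
optimizer, or dual program.
\item In Section~\ref{sec:asym} we insert the Berry--Esseen theorem to obtain
\eqref{eq:intro}.
Neither the tail estimate nor hypothesis testing is needed for this.
\item In Section~\ref{sec:compression} we deduce the second-order expansion for
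compression under a fixed entanglement fidelity constraint, bypassing the state
merging converse used in \cite{AR}.
The Appendix gives a short proof of the exact quadratic program formula for pure
states. Neither part is used in proving \eqref{eq:intro}.
\end{itemize}

The ingredients have a history.
Cutting a distribution at a threshold is the basic step of the information
spectrum method~\cite{Han}, and the truncated state in our upper bound is that of
Schumacher compression~\cite{Schumacher}, a special case of the feasible points
in \cite{AR}.
Our lower bound measures the large entries of a vector in the $\ell_1$ norm and
the small ones in the $\ell_2$ norm, a standard device from interpolation theory
(see, e.g.,~\cite{MS}).
The same splitting defines the $m$-distillation norm, with which Regula
\emph{et al.}~\cite{RFWA} evaluated a closely related SDP for coherence
distillation from pure states.
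The link between that norm and the quadratic program of \cite{AR} is pointed out
in \cite{FG}.

\section{Mathematical setup}
\label{sec:setup}

All systems are finite dimensional, logarithms are base two, and $\|\cdot\|$ is
the Euclidean norm.
We write $\sigma_R$ for $\tr_A[\sigma_{AR}]$, and $\Phi$ for the standard normal
distribution function.
For normalized $\rho$ and subnormalized $\sigma$, the fidelity is
$F(\rho,\sigma)=\tr|\sqrt\rho\sqrt\sigma|$ and the purified distance is
$P(\rho,\sigma)=\sqrt{1-F(\rho,\sigma)^2}$.

\begin{definition}[Partially smoothed conditional min-entropy~\cite{ABJT}]
Given a state $\rho_{AR}$ and $\eps\in(0,1)$, call a pair of a number
$\lambda\geq0$ and an operator $\sigma_{AR}\geq0$ \emph{feasible} if
\begin{align}
\label{eq:feasible}
\sigma_{AR}\leq\lambda\,\id_A\otimes\rho_R\,,\qquad
\sigma_R\leq\rho_R\,,\qquad
P(\rho_{AR},\sigma_{AR})\leq\eps\,.
\end{align}
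Let $\lambda^\star$ be the infimum of $\lambda$ over feasible pairs. Then
$H_{\min}^{\eps,P}(A|\dot R)_\rho\coloneqq-\log\lambda^\star$.
\end{definition}

From now on $\rho_{AR}=\ketbra{\rho}$ is pure, with Schmidt decomposition
$\ket\rho=\sum_x\sqrt{p_x}\ket{xx}$ and all $p_x>0$.
The Schmidt vectors need not span $A$ or $R$.
Setting $\alpha\coloneqq\sqrt{1-\eps^2}$, the third constraint in
\eqref{eq:feasible} becomes
\begin{align}
\label{eq:fid}
F(\rho_{AR},\sigma_{AR})=\sqrt{\braket{\rho|\sigma|\rho}}
=\big\|\sqrt\sigma\ket\rho\big\|\geq\alpha\,.
\end{align}

\begin{definition}[Information spectrum, entropy, and variance]
Let $Z=-\log p_X$, where $X$ takes the value $x$ with probability $p_x$.
The mean of $Z$ is $H(A)_\rho$, its variance is $V(A)_\rho$, and its distribution
function is
\[
G(\gamma)\coloneqq\Pr[Z\leq\gamma]=\sum_{x:\,p_x\geq2^{-\gamma}}p_x\,.
\]
\end{definition}

We abbreviate the mean and variance to $H$ and $V$.
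The objects $\lambda^\star$, $Z$, and $G$ belonging to $\rho^{\otimes n}$ are
denoted $\lambda_n^\star$, $Z_n$, and $G_n$.
Since Schmidt coefficients multiply under tensor products, $Z_n$ is a sum of $n$
independent copies of $Z$.
When $V>0$, the Berry--Esseen theorem~\cite[\S XVI.5]{Feller} therefore states
that, for all $n\geq1$ and $\gamma\in\mathbb R$,
\begin{align}
\label{eq:BE}
\left|G_n(\gamma)-\Phi\!\left(\frac{\gamma-nH}{\sqrt{nV}}\right)\right|
\leq\frac B{\sqrt n}\,,\qquad\text{where }
B=\frac{3\,\mathbb E|Z-H|^3}{V^{3/2}}\,.
\end{align}

\section{One-shot bounds for pure states}
\label{sec:oneshot}

The following lemma contains the entire quantum part of the argument.

\begin{lemma}
\label{lem:oneshot}
For any pure $\rho_{AR}$, $\eps\in(0,1)$, and $\gamma\in\mathbb R$,
\begin{align}
\lambda^\star&\leq2^\gamma\quad\text{if }G(\gamma)\geq\alpha\,,
\label{eq:upper}\\
\alpha&\leq G(\gamma)+\sqrt{2^{-\gamma}\lambda^\star}\,.
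\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
Let $S=\{x:p_x\geq2^{-\gamma}\}$, so that $|S|\leq2^\gamma$ and
$\sum_{x\notin S}p_x^2\leq2^{-\gamma}$.
Split $\ket\rho$ into
\[
\ket u=\sum_{x\in S}\sqrt{p_x}\ket{xx}
\qquad\text{and}\qquad
\ket v=\sum_{x\notin S}\sqrt{p_x}\ket{xx}\,.
\]

For \eqref{eq:upper}, take $\sigma=\ketbra u$.
Its marginal is $\sum_{x\in S}p_x\ketbra x\leq\rho_R$, and its fidelity with
$\rho$ is $\braket{u|\rho}=G(\gamma)\geq\alpha$.
By Cauchy--Schwarz,
$|\braket{u|w}|^2\leq|S|\sum_{x\in S}p_x|\braket{xx|w}|^2$ for every $\ket w$.
Hence
\begin{align}
\label{eq:CS}
\ketbra u\leq|S|\sum_{x\in S}p_x\ketbra{xx}
\leq|S|\,\id_A\otimes\tr_A\ketbra u\,,
\end{align}
and so the pair $(|S|,\sigma)$ is feasible.

For \eqref{eq:lower}, let $(\lambda,\sigma)$ be any feasible pair.
The second and first constraints in \eqref{eq:feasible} give, respectively,
\begin{align}
\big\|\sqrt\sigma\ket{xx}\big\|^2
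&=\braket{xx|\sigma|xx}\leq\braket{x|\sigma_R|x}\leq p_x\,,
\label{eq:head}\\
\big\|\sqrt\sigma\ket v\big\|^2
&\leq\lambda\braket{v|\id_A\otimes\rho_R|v}=\lambda\sum_{x\notin S}p_x^2\,.
\label{eq:tail}
\end{align}
Applying the triangle inequality to \eqref{eq:fid} now yields
\begin{align}
\label{eq:triangle}
\alpha\leq\sum_{x\in S}\sqrt{p_x}\,\big\|\sqrt\sigma\ket{xx}\big\|
+\big\|\sqrt\sigma\ket v\big\|
\leq G(\gamma)+\Big(\lambda\sum_{x\notin S}p_x^2\Big)^{1/2}.
\end{align}
Bound the last sum by $2^{-\gamma}$ and take the infimum over $\lambda$.
\end{proof}

This also explains the square root in \eqref{eq:intro}.
From $\tr[\sigma]\leq1$ alone we could only conclude
$\|\sqrt\sigma\ket u\|\leq\|\ket u\|=\sqrt{G(\gamma)}$.
The marginal constraint improves this to $G(\gamma)$, which moves the threshold
from $G(\gamma)=1-\eps^2$ to $G(\gamma)=\sqrt{1-\eps^2}$.

\section{Asymptotic expansion}
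\label{sec:asym}

All that remains is to choose $\gamma$ on either side of the $\alpha$-quantile of
$Z_n$.

\begin{theorem}[{\cite[Theorem 11]{AR}}]
\label{thm:main}
For any finite-dimensional pure $\rho_{AR}$ and any fixed $\eps\in(0,1)$,
\[
-H_{\min}^{\eps,P}(A|\dot R)_{\rho^{\otimes n}}
=nH(A)_\rho+\sqrt{nV(A)_\rho}\,\Phi^{-1}\big(\sqrt{1-\eps^2}\big)+O(\log n)\,.
\]
\end{theorem}

\begin{proof}
The left side is $\log\lambda_n^\star$.
Suppose first that $V>0$, and for $n$ large enough define
\[
\gamma_\pm=nH+\sqrt{nV}\,\Phi^{-1}\Big(\alpha\pm\frac{B+1}{\sqrt n}\Big)\,.
\]
Both numbers equal $nH+\sqrt{nV}\,\Phi^{-1}(\alpha)+O(1)$, because $\Phi^{-1}$ is
Lipschitz near $\alpha$.
By \eqref{eq:BE} we have $G_n(\gamma_+)\geq\alpha$ and
$G_n(\gamma_-)\leq\alpha-1/\sqrt n$.
Lemma~\ref{lem:oneshot}, applied to $\rho^{\otimes n}$, then gives
\[
\gamma_--\log n\leq\log\lambda_n^\star\leq\gamma_+\,.
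\]
If instead $V=0$, then $G_n(nH)=1$ and $G_n(nH-1)=0$, and the lemma gives
$\alpha^22^{nH-1}\leq\lambda_n^\star\leq2^{nH}$.
\end{proof}

\begin{remark}[Third order term]
For $V>0$, the remainder in Theorem~\ref{thm:main} is in fact
$-\frac12\log n+O(1)$.
The lower bound is stated for qubits in \cite[Remark 12]{AR}; see \cite{FG} for
the third and finer orders in the setting of compression.
To obtain it here, we estimate the two sums in the lemma more carefully, by the
argument of \cite[Lemma 47]{PPV}.
By \eqref{eq:BE}, $\Pr[a<Z_n\leq a+1]\leq C/\sqrt n$ for all $a$, where
$C=2B+(2\pi V)^{-1/2}$.
Summing a geometric series over the unit intervals on each side of $\gamma$
gives, for the Schmidt coefficients of $\rho^{\otimes n}$,
\[
|S|=\mathbb E\big[2^{Z_n};Z_n\leq\gamma\big]\leq\frac{2C}{\sqrt n}\,2^\gamma\,,
\qquad
\sum_{x\notin S}p_x^2=\mathbb E\big[2^{-Z_n};Z_n>\gamma\big]
\leq\frac{2C}{\sqrt n}\,2^{-\gamma}\,.
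\]
Using \eqref{eq:triangle} at $\gamma_-$ and $\lambda_n^\star\leq|S|$ at
$\gamma_+$, we find
$2^{\gamma_-}/(2C\sqrt n)\leq\lambda_n^\star\leq2C\,2^{\gamma_+}/\sqrt n$, which
is the claim.
\end{remark}

\section{Application to quantum data compression}
\label{sec:compression}

Let $\rho_A$ be a source with purification $\rho_{AR}$.
Following \cite{DL,AR}, let $M^\star(\rho_A,\delta)$ be the least $M$ for which
there are channels $\mathcal C$, from $A$ to $M$ qubits, and $\mathcal D$, from
$M$ qubits to $A$, with
$F(\rho_{AR},\mathcal D\circ\mathcal C(\rho_{AR}))^2\geq1-\delta$.

\begin{theorem}[{\cite[Theorem 13]{AR}}]
\label{thm:compression}
For any finite-dimensional state $\rho_A$ and any fixed $\delta\in(0,1)$,
\[
M^\star(\rho_A^{\otimes n},\delta)
=nH(A)_\rho+\sqrt{nV(A)_\rho}\,\Phi^{-1}\big(\sqrt{1-\delta}\big)+O(\log n)\,.
\]
\end{theorem}

The converse in \cite{AR} turns compression into state merging by teleportation
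and then invokes \cite[Theorem 6]{ABJT}.
We can instead reuse \eqref{eq:CS}.
Its derivation applies to any vector written in its own Schmidt bases, so every
$\ket w_{AR}$ of Schmidt rank at most $m$ satisfies
\begin{align}
\label{eq:rank}
\ketbra w\leq m\,\id_A\otimes\tr_A\ketbra w\,.
\end{align}
This is the familiar reduction criterion for Schmidt number~\cite{TerhalH}.

\begin{proof}[Proof of Theorem~\ref{thm:compression}]
Take $\eps=\sqrt\delta$, so that $\alpha=\sqrt{1-\delta}$.
For the converse, let $\sigma=\mathcal D\circ\mathcal C(\rho_{AR})$ be the output
of an $M$-qubit protocol meeting the fidelity requirement.
Then \eqref{eq:fid} holds and $\sigma_R=\rho_R$.
In terms of Kraus operators $C_i$ and $D_j$ of the two channels,
$\sigma=\sum_{ij}\ketbra{w_{ij}}$ with $\ket{w_{ij}}=(D_jC_i\otimes\id_R)\ket\rho$.
Since $D_jC_i$ has rank at most $2^M$, each $\ket{w_{ij}}$ has Schmidt rank at
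most $2^M$.
Summing \eqref{eq:rank} gives $\sigma\leq2^M\id_A\otimes\rho_R$, so $(2^M,\sigma)$
is feasible.
For $n$ copies this means $M^\star(\rho_A^{\otimes n},\delta)\geq\log\lambda_n^\star$,
and Theorem~\ref{thm:main} supplies the lower bound.

For achievability we use the usual protocol~\cite{Schumacher,DL,AR}.
Suppose $G(\gamma)\geq\alpha$, and let $Q$ project onto the span of the
$\ket x_A$ with $p_x\geq2^{-\gamma}$.
The range of $Q$ fits into $\lceil\gamma\rceil$ qubits.
The compressor measures $\{Q,\id-Q\}$, stores the resulting state if the outcome
is $Q$, and stores a fixed state otherwise.
The decompressor maps the storage subspace back to the range of $Q$, and its
orthogonal complement to a fixed state.
Then $Q$ is a Kraus operator of $\mathcal D\circ\mathcal C$, so the fidelity is at
least $\braket{\rho|Q\otimes\id_R|\rho}=G(\gamma)\geq\alpha$.
For $n$ copies, choose $\gamma=\gamma_+$ if $V>0$ and $\gamma=nH$ if $V=0$.
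\end{proof}

\appendix
\section{Appendix}

Although we did not need the exact value of $\lambda^\star$, the proof of
Lemma~\ref{lem:oneshot} also delivers it.
One only has to replace the sharp cut by the clipped weights found in \cite{AR}.

\begin{prop}[{\cite[Lemma 1 and Theorem 10]{AR}}]
For any finite-dimensional pure $\rho_{AR}$ and $\eps\in(0,1)$,
\[
\lambda^\star=\min\Big\{\sum_xg_x^2\;:\;\sum_xp_xg_x\geq\alpha,\ 0\leq g_x\leq1\Big\}\,.
\]
\end{prop}

\begin{proof}
Given weights $g_x$ satisfying the constraints, put
$\ket u=\sum_xg_x\sqrt{p_x}\ket{xx}$ and $\sigma=\ketbra u$.
Then $\sigma_R\leq\rho_R$ and $\braket{u|\rho}\geq\alpha$, while Cauchy--Schwarz
gives
\[
\sigma\leq\Big(\sum_xg_x^2\Big)\sum_xp_x\ketbra{xx}
\leq\Big(\sum_xg_x^2\Big)\,\id_A\otimes\rho_R\,.
\]
Thus $\lambda^\star\leq\sum_xg_x^2$.

For the other direction, let $g_x=\min\{1,p_x/t\}$, with $t>0$ chosen so that
$\sum_xp_xg_x=\alpha$.
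Such a $t$ exists because the sum is continuous in $t$, equals $1$ for small $t$,
and tends to $0$ as $t\to\infty$.
Set $q=\sum_xg_x^2>0$ and $h_x=p_x-tg_x\geq0$.
Since $h_x=0$ unless $g_x=1$, we have
\[
\alpha=\sum_x(h_x+tg_x)g_x=\sum_xh_x+tq\,.
\]
Now let $(\lambda,\sigma)$ be feasible, and write
\[
\ket\rho=\sum_x\frac{h_x}{\sqrt{p_x}}\ket{xx}+t\ket v\,,\qquad
\ket v=\sum_x\frac{g_x}{\sqrt{p_x}}\ket{xx}\,.
\]
Here $\|\sqrt\sigma\ket v\|^2\leq\lambda\braket{v|\id_A\otimes\rho_R|v}=\lambda q$.
With \eqref{eq:fid} and \eqref{eq:head}, the triangle inequality gives
$\alpha\leq\sum_xh_x+t\sqrt{\lambda q}$.
Comparing this with the expression for $\alpha$ shows that $\lambda\geq q$.
Hence $\lambda^\star=q$, and these weights attain the minimum.
\end{proof}

\end{document}
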